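# Awareness Matters: Exact Progress of Partially Naive β–δ Discounting Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Present-biased people are often partly aware of their bias. Akagi and Kurashima gave a product formula for the progress of a β–δ agent who works toward a goal with power effort costs, assuming that the agent has no such awareness. This paper extends their theorem to every believed bias $b\in[\beta,1]$, from full sophistication ($b=\beta$) to their case ($b=1$). With ties resolved in favor of work, every step has a closed form that aims at a self-imposed milestone from a recursively generated table. At horizon $T$ the table has at most $F_{T+1}$ entries, a Fibonacci number, and this bound is attained for every $b<1$ when $\delta$ is small enough. The product formula extends to all tasks exactly when $b(1+(\beta\delta)^{1/(\alpha-1)})\ge1$, where $\alpha$ is the cost exponent. We also determine exactly which agents abandon some task midway. For $\delta=1$ and $b\ge1/2$, we obtain the long-horizon abandonment threshold $b(1-b/\alpha)^{\alpha-1}$ and the growth rate of the largest attainable goal.

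## 1 Introduction

People who overweight the present tend not to carry out their plans, and their behavior depends on whether they expect this. Consider a student with an optional essay due on Friday. If she trusts her future self, she may leave most of it until Thursday night and then give up. If she knows that she would give up, she may write just enough on Wednesday to make finishing worthwhile.

Kleinberg and Oren [7] modeled time-inconsistent planning on task graphs. Akagi, Marumo and Kurashima [2] introduced a model of progress-based tasks in which the trajectory has a closed form, under β–δ discounting with $\delta=1$. Akagi and Kurashima [1] extended the closed form to $0<\delta\le1$, and used it to study abandonment and interventions.

These formulas describe a *naive* agent, who expects its current plan to be followed. The standard model of awareness, due to O'Donoghue and Rabin [5], adds a parameter $b\in[\beta,1]$, usually written $\hat\beta$. It is the present bias that the agent attributes to its future selves. For $b<1$, planning becomes a game against selves who may quit, and the continuation cost is discontinuous. The convexity argument of [1] then no longer determines the trajectory.

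This paper solves the model for all $(\beta,b,\delta)$. The findings are as follows.

- *Progress.* Every step aims at a milestone from a finite table (Theorem 1). We find the exact parameter region in which the product formula extends. For $\beta<b$, an agent who departs from the product trajectory always fails to finish (Theorem 2). For $b<1$ and small $\delta$, the first step has exactly $F_{T+1}$ affine pieces as a function of the goal (Theorem 3).
- *Task abandonment.* Some task is abandoned midway if and only if $\beta<b$ and $\beta(1+(\beta\delta)^{1/(\alpha-1)})<1$ (Theorem 4). In this sense, slight naivety is as harmful as complete naivety. Awareness does help on long tasks: for $\delta=1$ and $b\ge1/2$, the threshold on $\beta$ is $b(1-b/\alpha)^{\alpha-1}$ (Theorem 5).
- *Goal optimization.* We give the largest attainable goal exactly in two parameter regions, and its growth rate for $\delta=1$ and $b\ge1/2$ (Theorem 6).

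The proofs are in the appendices.

## 2 Related Work

The closest work is [1], whose Theorem 1 is the case $b=1$ of Theorem 2(a) below. The task model, the notion of abandonment-inducing parameters, and the method of comparing the first and last perceived costs come from [1, 2]. Continuous-time versions with other discount functions appear in [3, 4]. To our knowledge, this line of work has not treated agents who anticipate their bias.

O'Donoghue and Rabin showed that slight naivety can cause severe procrastination [5], and that naivety can leave multistage projects unfinished [6]. Fischer [9] and Herweg and Müller [10] study divisible effort under time inconsistency. Kleinberg, Oren and Raghavan [8] analyze sophisticated and partially naive agents on graphs. They observe that sophisticated agents never abandon midway, and they construct graphs on which exponentially many paths occur as the reward varies. Theorem 3 gives an exact exponential count within the fixed model of [1].

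Without the option to quit, our problem parallels consumption with isoelastic utility, where linear equilibrium policies are classical [11, 12, 15]. Recursion (3) is the effort version of that solution, and (A4) is the envelope identity behind the hyperbolic Euler relation of Harris and Laibson [13]. Backward induction under present bias is also known to produce irregular policies [14]. The contribution here is the exact analysis of the option to quit.

## 3 Model

### 3.1 Progress-based Task

A task consists of a horizon $T\ge1$, a goal $\theta>0$ and a reward $R>0$. Progress starts at $x_0=0$ and cannot decrease. Period $t$ costs $(x_t-x_{t-1})^\alpha$, where $\alpha>1$. The reward is paid at time $T+1$ if $x_T\ge\theta$. A payoff $i\ge1$ periods ahead has weight $\beta\delta^i$. Throughout,
$$0<\beta\le b\le1,\qquad 0<\delta\le1,\qquad \kappa=\frac1{\alpha-1},\qquad \bar u=u^\kappa .$$

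### 3.2 Model Definition

The agent believes that all later selves have bias $b$ and know this. Let $n$ be the number of periods left and $z\ge0$ the remaining work. Write $C_n(z)$ for the predicted loss, that is, effort costs plus any forfeited reward, valued at time $T+1$. Thus $C_0(0)=0$ and $C_0(z)=R$ for $z>0$.

A self with bias $\gamma$ chooses how much work $y$ to leave:
$$W_{n,\gamma}(z)=\min_{0\le y\le z}\Big\{\frac{\delta^{-n}}{\gamma}(z-y)^\alpha+C_{n-1}(y)\Big\}.\tag{1}$$
Let $Y_{n,\gamma}(z)$ be the least minimizer, so that ties favor work, as in [1]. Predictions use $b$ and actions use $\beta$:
$$C_n(z)=\delta^{-n}\big(z-Y_{n,b}(z)\big)^\alpha+C_{n-1}\big(Y_{n,b}(z)\big),\qquad \theta-x_t=Y_{T-t+1,\beta}(\theta-x_{t-1}).\tag{2}$$
For $b=1$, $C_n$ is the minimum loss over all plans, and (2) is the model of [1].

### 3.3 Closed Form Progress

Set $S_0=0$ and, for $n\ge1$,
$$S_n=\frac{(S_{n-1}+\bar b\bar\delta^{n})^{1+\kappa}}{(S_{n-1}+b\,\bar b\bar\delta^{n})^{\kappa}},\qquad A_n(\gamma)=S_{n-1}+\bar\gamma\bar\delta^n,\qquad P_n(\gamma)=\frac{S_{n-1}}{A_n(\gamma)}.\tag{3}$$
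A *milestone* is a pair $(k,g)$ such that $C_k$ is discontinuous at $g$. It represents the target of having $g$ units of work left when $k$ periods remain. The goal itself is the milestone $(0,0)$. Let $F_1=F_2=1$ and $F_{n+1}=F_n+F_{n-1}$.

**Theorem 1.** *For each $n\ge1$ there is a table $\mathcal T_n$, depending only on $(\alpha,b,\delta,R)$, with at most $F_{n+1}$ entries $(k,g,I)$. Here $(k,g)$ is a milestone with $k<n$, and $I$ is an open interval or a single point. The tables have the following properties.*

*(a) In period $t$, put $n=T-t+1$ and $z=\theta-x_{t-1}$. Call an entry admissible if $z>g$ and*
$$y:=g+P_{n-k}(\beta)(z-g)\in I,\qquad v:=C_k(g)+\delta^{-k}A_{n-k}(\beta)^{1-\alpha}(z-g)^\alpha\le R .$$
*The agent selects the admissible entry with the least $v$, breaking ties by the least $y$, and $x_t=\theta-y$. If no entry is admissible, the agent never works again.*

*(b) The first table is $\mathcal T_1=\{(0,0,\{0\})\}$. Apply the rule in (a) to $\mathcal T_n$ with $b$ in place of $\beta$. Each entry is selected on a possibly empty interval of values of $z$, on which*
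$$C_n(z)=C_k(g)+\delta^{-k}S_{n-k}^{1-\alpha}(z-g)^\alpha .$$
*At all other $z>0$, $C_n(z)=R$. The table $\mathcal T_{n+1}$ consists of $(k,g,I')$ for each such interval with nonempty interior $I'$, and $(n,g,\{g\})$ for each discontinuity $g$ of $C_n$.*

For example, take $\alpha=2$, $\delta=1$, $\beta=b=1/2$ and $T=R=2$. The last self will do at most one unit of work. For $\theta\le3/2$, the first self does $\theta/3$. For $3/2<\theta\le1+1/\sqrt2$, it does $\theta-1$ in order to meet the milestone $(1,1)$. It does not start larger tasks.

We next ask when the goal is the only milestone that matters. Define
$$p_t=P_{T-t+1}(\beta),\qquad \xi_t=\theta\Big(1-\prod_{i=1}^tp_i\Big),\qquad q_t=A_{T-t}(\beta)^{1-\alpha}\prod_{i=1}^tp_i^\alpha .$$
Let $t^*$ be the least $t\in\{0,\dots,T-1\}$ with $q_t\theta^\alpha>R$, and let $t^*=T$ if there is none.

**Theorem 2.**

*(a) The formula $x_t=\xi_{\min\{t,t^*\}}$ holds for all $T,\theta,R,t$ if and only if $b(1+\bar\beta\bar\delta)\ge1$.*

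*(b) Assume the weaker condition $b(1+\bar b\bar\delta)\ge1$. The formula still holds when $t^*\in\{0,T\}$. Otherwise, put $n=T-t^*$ and*
$$x'=\max\{\xi_{t^*},\ \theta-R^{1/\alpha}A_n(b)^{1-1/\alpha}\}.$$
*Then $x_t=\xi_t$ for $t<t^*$. For all $t\ge t^*$, we have $x_t=x'$ if*
$$\beta^{-1}\delta^{-n-1}(x'-\xi_{t^*-1})^\alpha+S_n^{1-\alpha}(\theta-x')^\alpha\le R,$$
*and $x_t=\xi_{t^*-1}$ if not.*

*(c) Assume only $\beta<b$. If the agent completes the task, then $t^*=T$ and $x_t=\xi_t$ for all $t$.*

For $b=1$ we have $S_n=\sum_{i=1}^n\bar\delta^i$, and the condition in (a) is automatic. This recovers [1, Theorem 1]. The next result shows that the size bound in Theorem 1 cannot be lowered.

**Theorem 3.** *For every $\alpha>1$ and $b<1$ there is $\delta_0>0$ with the following property. For all $\delta\le\delta_0$, $\beta\le b$, $R$ and $T$, the map $\theta\mapsto x_1$ has exactly $F_{T+1}$ maximal affine pieces on the set of goals that the agent starts.*

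## 4 Task Abandonment

Following [1, 2], call $(\beta,b,\delta)$ *task-abandonment inducing (TAI) at horizon $T$* if $0<x_T<\theta$ for some $\theta$ and $R$. Let $\beta_+\in(0,1)$ solve $\beta(1+\bar\beta\bar\delta)=1$, and put
$$\beta_-=b\Big(\frac{\alpha-b}{\alpha-1+\bar\delta}\Big)^{\alpha-1}.$$

**Theorem 4.** *Fix $\alpha,b,\delta$. For each $T\ge2$, the equation $q_0=q_{T-1}$ has a unique solution $\beta=\beta_0(T)$ in $(0,\infty)$, and*
$$\beta_+=\beta_0(2)>\beta_0(3)>\cdots>\beta_- .$$

*(a) If $\beta<\min\{b,\beta_0(T)\}$, the parameters are TAI at horizon $T$.*

*(b) If $b\ge\beta_+$, they are TAI at horizon $T$ if and only if $\beta<\beta_0(T)$.*

*(c) For every $b$, they are TAI at some horizon if and only if $\beta<\min\{b,\beta_+\}$.*

Part (c) depends on awareness only through whether $b=\beta$. On long tasks, the degree of awareness matters.

**Theorem 5.** *Let $\delta=1$ and $b\ge1/2$. If $\beta\le b(1-b/\alpha)^{\alpha-1}$, the parameters are TAI at every horizon $T\ge2$. Otherwise they are TAI at only finitely many horizons.*

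For $\alpha=2$, this threshold is $0.5$ at $b=1$, $0.48$ at $b=0.8$, and $0.375$ at $b=0.5$. The last case lies outside the region of Theorem 2(b).

## 5 Goal Optimization

Let $\theta^*$ be the supremum of the goals that the agent completes, given $T$ and $R$. This is the value of the non-exploitative goal-setting problem of [1].

**Theorem 6.**

*(a) If $b\ge\beta_+$, then $\theta^*=(R/\max\{q_0,q_{T-1}\})^{1/\alpha}$. The same expression is an upper bound whenever $\beta<b$.*

*(b) If $b=\beta$ and $\delta\le(1-\beta)^{\alpha-1}$, then $\theta^*=\sum_{n=1}^T\big(\beta R(1-\beta)^{n-1}\delta^n\big)^{1/\alpha}$.*

*(c) If $\delta=1$ and $b\ge1/2$, then for fixed $\alpha,\beta,b$ and $T\to\infty$,*
$$\theta^*=\Theta\big(R^{1/\alpha}T^{\min\{\rho,\,1-1/\alpha\}}\big),\qquad \rho=\Big(\frac\beta b\Big)^{\kappa}\frac{\alpha-1}{\alpha-b}.$$

A time-consistent agent with $\delta=1$ has $\theta^*=R^{1/\alpha}T^{1-1/\alpha}$. In the setting of (c), a biased agent achieves this order exactly when $\beta\ge b(1-b/\alpha)^{\alpha-1}$.

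## 6 Comparison to Previous Models

**Progress.** In [1, 2], the first step is linear in the goal whenever the agent starts. Theorem 2(a) locates the boundary of this behavior, and Theorems 1 and 3 describe what happens beyond it.

**Task abandonment.** At $b=1$, $\beta_-$ is the lower bound in [1, Theorem 2]. The upper bound $\beta_+$ is attained at $T=2$, so it is the best bound independent of $T$. For $\alpha=2$ and $\delta=1$, it lowers the bound of [1] from $1/\sqrt2$ to $(\sqrt5-1)/2$.

**Goal setting.** At $b=1$, Theorem 6(a) is [1, Theorem 3]. Part (b) describes a different mechanism, in which every self leaves the next one exactly indifferent to quitting.

## 7 Conclusion

The exact description of β–δ agents in progress-based tasks extends to every degree of awareness, once the goal is supplemented by finitely many milestones. Two questions remain open. For $b<\beta_+$, we have no closed-form necessary and sufficient condition for TAI at a fixed horizon. We also do not know whether Theorem 5 holds for all $b<1/2$.

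## References

1. Y. Akagi and T. Kurashima. Delta matters: An analytically tractable model for β–δ discounting agents. AAAI 2026. arXiv:2509.13637.
2. Y. Akagi, N. Marumo and T. Kurashima. Analytically tractable models for decision making under present bias. AAAI 2024.
3. Y. Akagi, H. Kim and T. Kurashima. A continuous-time tractable model for present-biased agents. AAAI 2025.
4. Y. Akagi, H. Kim, D. Fushihara, R. Nakahama, H. Miyazaki and T. Kurashima. A tractable continuous-time model for designing interventions for time-inconsistent agents. arXiv:2607.02835, 2026.
5. T. O'Donoghue and M. Rabin. Choice and procrastination. *Quarterly Journal of Economics* 116, 2001.
6. T. O'Donoghue and M. Rabin. Procrastination on long-term projects. *Journal of Economic Behavior & Organization* 66, 2008.
7. J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. EC 2014.
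8. J. Kleinberg, S. Oren and M. Raghavan. Planning problems for sophisticated agents with present bias. EC 2016.
9. C. Fischer. Read this paper even later: Procrastination with time-inconsistent preferences. Resources for the Future Discussion Paper 99-20, 1999.
10. F. Herweg and D. Müller. Performance of procrastinators: On the value of deadlines. *Theory and Decision* 70, 2011.
11. E. Phelps and R. Pollak. On second-best national saving and game-equilibrium growth. *Review of Economic Studies* 35, 1968.
12. D. Laibson. Hyperbolic discount functions, undersaving, and savings policy. NBER Working Paper 5635, 1996.
13. C. Harris and D. Laibson. Dynamic choices of hyperbolic consumers. *Econometrica* 69, 2001.
14. D. Laibson and P. Maxted. The beta-delta-DELTA sweet spot. Working paper, 2023.
15. M. Groneck, A. Ludwig and A. Zimper. Who saves more, the naive or the sophisticated agent? *Journal of Economic Theory* 219, 2024.

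## Appendix A. Proof of Theorem 1

We call the number $n$ of remaining periods the *level*. Write $a_n=\delta^{-n}$, $W_n=W_{n,b}$, $Y_n=Y_{n,b}$ and $e_n(z)=z-Y_n(z)$. Put $r_n=1-P_n(b)$ and $m_n=1-(1-b)r_n$. From (3),
$$S_n=A_n(b)m_n^{-\kappa},\qquad \frac1{P_{n+1}(\gamma)}=1+\frac{\bar\gamma}{\bar b}\bar\delta r_nm_n^\kappa,\qquad \frac1{r_{n+1}}=1+\frac1{\bar\delta r_nm_n^\kappa}.\tag{A1}$$
Hence $r_n$ decreases strictly from $r_1=1$, with $r_n\le1/n$, and $m_n$ is nondecreasing from $m_1=b$. Also $P_n(\gamma)$ increases strictly in $n$, because $S_{n-1}/\bar\delta^n=\bar b(1/r_n-1)$. From (1) and (2),
$$C_n=W_n-(1/b-1)a_ne_n^\alpha,\qquad C_n\le W_n\le C_{n-1}\le R.\tag{A2}$$

**Lemma 1.** *Suppose that $C_{n-1}$ is nondecreasing and left-continuous.*

*(i) The minimum in (1) is attained, and $W_{n,\gamma}$ is continuous.*

*(ii) For fixed $\gamma$ and $z<z'$, every minimizer at $z$ is at most every minimizer at $z'$. For fixed $z$ and $\gamma>\gamma'$, every minimizer for $\gamma$ is at most every minimizer for $\gamma'$.*

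*(iii) $Y_{n,\gamma}$ is left-continuous, and $Y_{n,\gamma}(z+)$ is a minimizer at $z$.*

*Proof.* The objective is lower semicontinuous, so the minimum is attained. Since $C_{n-1}$ is nondecreasing,
$$W_{n,\gamma}(z)=\inf_{y\ge0}\{a_n(z-y)_+^\alpha/\gamma+C_{n-1}(y)\},$$
which is locally Lipschitz.

If minimizers at $z<z'$ satisfied $y>y'$, adding the two optimality inequalities would give
$$(z-y)^\alpha+(z'-y')^\alpha\le(z-y')^\alpha+(z'-y)^\alpha.$$
This contradicts strict convexity. For $\gamma>\gamma'$, the same addition gives $(1/\gamma'-1/\gamma)\big((z-y')^\alpha-(z-y)^\alpha\big)\le0$, so $y\le y'$.

Limits of minimizers are minimizers, by (i) and lower semicontinuity. Finally, $Y_{n,\gamma}(z-)$ is a minimizer no larger than the least one, which proves (iii). ∎

**Lemma 2.** *For each $n\ge1$ there are breakpoints $0<d_1<\dots<d_N=:Z_n$ with the following properties, where $d_0=0$.*

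*(i) On the tail $(Z_n,\infty)$, we have $e_n=0$ and $C_n=R$.*

*(ii) Each piece $(d_{i-1},d_i]$ is labeled by a milestone $(k,g)$ with $k<n$ and $g\le d_{i-1}$. The labels are distinct, and the first is $(0,0)$. On a piece with index $j=n-k$,*
$$e_n=r_j(z-g),\quad W_n=C_k(g)+a_kA_j(b)^{1-\alpha}(z-g)^\alpha,\quad C_n=C_k(g)+a_kS_j^{1-\alpha}(z-g)^\alpha,\tag{A3}$$
$$C_n'=(\alpha a_n/b)\,m_j\,e_n^{\alpha-1}.\tag{A4}$$

*(iii) Each breakpoint is an upward jump of $C_n$, or a kink, where $C_n$ is continuous and its derivative drops. If $b<1$, then at a kink $e_n$ is continuous, the left index is at least $2$, and the right index is $1$.*

Level $0$ has no pieces and a single jump $Z_0=0$. The *cells* of level $n$ are the interiors of its pieces, with their labels, and its jumps $\{g\}$, labeled $(n,g)$.

*Proof.* Assume the description at level $n-1$. Then Lemma 1 applies. Fix $\gamma$ and write $Y=Y_{n,\gamma}$. We first prove three facts about minimizers at $z>0$. The cells, pieces and breakpoints in these facts belong to level $n-1$.

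**(P1)** *A minimizer $y$ either lies in the tail and equals $z$, or lies in a cell and is less than $z$. If the cell has label $(k,g)$ and $j=n-k$, then*
$$y=g+P_j(\gamma)(z-g),\qquad W_{n,\gamma}(z)=C_k(g)+a_kA_j(\gamma)^{1-\alpha}(z-g)^\alpha.\tag{A5}$$

The tail case is clear. If $y$ lies in a piece, then $y\ne z$, because the objective would have positive left derivative there. A kink cannot satisfy both one-sided first-order conditions. For $n\ge2$, the objective has negative right derivative at $0$, so $y\ne0$. Thus $y$ lies in a cell.

On an open cell, the objective is
$$C_k(g)+a_k\big[(\bar\gamma\bar\delta^j)^{1-\alpha}(z-y)^\alpha+S_{j-1}^{1-\alpha}(y-g)^\alpha\big],$$
and the first-order condition gives (A5). At a jump, $j=1$ and (A5) is immediate.

**(P2)** *A piece contains at most one minimizer.* The objective is strictly convex on it.

**(P3)** *If $d$ is a breakpoint and $Y(z')>d$ for all $z'>z$, then $Y(z+)>d$.* Otherwise $d$ is a minimizer at $z$, and hence a jump. Then $W_{n,\gamma}(z+)-W_{n,\gamma}(z)=C_{n-1}(d+)-C_{n-1}(d)>0$, contradicting continuity.

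Since $Y$ is monotone, the preimages of the cells and of the tail are intervals. Small $z>0$ map to the cell labeled $(0,0)$. Large $z$ map to the tail, because $W_{n,\gamma}\le R$. By left-continuity of $Y$ and continuity of $W_{n,\gamma}$, the self works exactly on an interval $(0,Z_{n,\gamma}]$, and
$$W_{n,\gamma}(Z_{n,\gamma})=R.\tag{A6}$$
If the preimage of a cell has endpoints $u<u'$, then (A5) holds on $(u,u']$ by left-continuity. For $\gamma=b$, take these intervals as the pieces of level $n$. Then (A1), (A2) and (A5) give (A3). Differentiating, and using $r_j^{\alpha-1}=b\delta^jA_j(b)^{1-\alpha}$, gives (A4).

It remains to examine a new breakpoint $d$. Suppose that $Y_n$ is discontinuous at $d$, as it is at $Z_n$. Then $e_n$ drops. This gives an upward jump by (A2) if $b<1$, and a kink by (A4) if $b=1$.

Suppose instead that $Y_n$ is continuous at $d$. Then $y=Y_n(d)$ lies in the closures of two cells, so it is a jump by (P1). By (P3), the right piece comes from the cell $\{y\}$ and has index $1$. The left piece comes from the open cell ending at $y$ and has index $j\ge2$. Here $n\ge2$, so the jump of $C_{n-1}$ forces $b<1$. Hence $m_j>m_1$, and (A4) shows that $d$ is a kink. ∎

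*Proof of Theorem 1.* Let $\mathcal T_n$ list the labeled cells of level $n-1$. An admissible entry gives a feasible $y$ with objective value $v$. By (P1), every minimizer outside the tail arises in this way, while a minimizer in the tail has value $R$. This proves the selection rule, and the proof of Lemma 2 gives (b).

If the agent does not work at level $n\ge2$, then $z>Z_{n-1}$, so $Y_{n-1}(z)=z$. Lemma 1(ii) gives $Y_{n-1,\beta}(z)=z$. By induction, the agent never resumes.

Let level $n$ have $N_n$ pieces and $J_n$ jumps. Then $N_n\le|\mathcal T_n|=N_{n-1}+J_{n-1}$. For $n\ge2$, assign to each jump $d$ the piece of level $n-1$ containing $Y_n(d)$. By (P2), $Y_n(d+)$ lies beyond that piece, so the assignment is injective. Hence $J_n\le N_{n-1}$. Starting from $N_1=1$ and $J_1\le1$, we obtain $J_n\le F_n$ and $N_n\le|\mathcal T_n|\le F_{n+1}$. ∎

By (P1), a working self leaves at most $Z_{n-1}$. Therefore **an agent with $b=\beta$ who starts a task completes it.**

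## Appendix B. Proof of Theorem 2

Let $s_n$ be the right end of the first piece of level $n\ge1$. Call the level *simple* if it has only one piece. Level $1$ is simple. At a simple level, (A3) and (A6) give
$$Z_n=R^{1/\alpha}A_n(b)^{1-1/\alpha},\qquad C_n(Z_n)=m_nR.$$
We use the following condition, whose two forms are equivalent by (A1):
$$m_n\ge P_{n+1}(\gamma)\iff(\bar\gamma/\bar b)\,\bar\delta\,m_n^{1+\kappa}\ge1-b.\tag{B1}$$
It is preserved when $n$ or $\gamma$ increases. At $n=1$ it reads $b(1+\bar\gamma\bar\delta)\ge1$.

**Lemma 3.** *Let level $n$ be simple. Put $P=P_{n+1}(\gamma)$ and $v=A_{n+1}(\gamma)^{1-\alpha}z^\alpha$.*

*(i) A self with bias $\gamma$ at level $n+1$ leaves $\min\{Pz,Z_n\}$ if the objective there is at most $R$. Otherwise it does not work. In particular, it does not work if $v>R$.*

*(ii) Under (B1), it works exactly when $v\le R$, and then it leaves $Pz$.*

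*(iii) If $n\ge2$, all higher levels are simple.*

*Proof.* Outside the tail, the objective agrees with a convex function whose minimum on $[0,z]$ is $v$, attained at $Pz$. This gives (i).

If $Pz>Z_n$ and (B1) holds, then $v=S_n^{1-\alpha}(Pz)^\alpha/P>m_nR/P\ge R$. This gives (ii).

For (iii), let $y=Y_n(Z_n)=P_n(b)Z_n\le s_{n-1}$. Then
$$P_n(b)R=C_{n-1}(y)=m_{n-1}W_{n-1}(y)\le m_{n-1}R.$$
So (B1) holds with $\gamma=b$ at $n-1$, and hence at all higher levels. Now apply (ii) repeatedly. ∎

*Proof of (a).* If $b(1+\bar\beta\bar\delta)\ge1$, then (B1) holds at every level for both $\gamma=b$ and $\gamma=\beta$. Lemma 3(ii) with $\gamma=b$ shows that all levels are simple. With $\gamma=\beta$, it shows that from $\xi_t$ the agent moves to $\xi_{t+1}$ if $q_t\theta^\alpha\le R$, and stops otherwise. In the last period, this rule follows directly from (1).

Conversely, suppose that the condition fails, and let $T=2$. At $\theta=Z_1/P_2(\beta)$, leaving $Z_1$ has objective value $bR/P_2(\beta)<R$. For slightly larger $\theta$, Lemma 3(i) gives $x_1=\theta-Z_1>\xi_1$.

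*Proof of (b).* All levels are simple, as in (a). Since $A_n(b)\ge A_n(\beta)$, the inequality $q_t\theta^\alpha\le R$ implies $\theta-\xi_t\le Z_{T-t}$ whenever level $T-t$ is simple. Lemma 3(i) therefore gives the following, for any parameters and $1\le t<T$:
$$\text{level }T-t\text{ simple},\quad x_{t-1}=\xi_{t-1},\quad \max\{q_{t-1},q_t\}\,\theta^\alpha\le R\quad\Longrightarrow\quad x_t=\xi_t.\tag{B2}$$
Together with Lemma 3(i) and the last-period rule, this settles $t^*\in\{0,T\}$ and all $t<t^*$.

For $0<t^*<T$, Lemma 3(i) gives the stated choice in period $t^*$. If the agent moves to $\xi_{t^*}$, it then stops, because $q_{t^*}\theta^\alpha>R$. If it moves to $\theta-Z_n>\xi_{t^*}$, then $\beta<b$ by (a). It then stops because $A_n(\beta)^{1-\alpha}Z_n^\alpha>R$.

*Proof of (c).* The first piece consists, up to its endpoint, of the states mapped into the cell labeled $(0,0)$. Hence
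$$z>s_n\ \Longrightarrow\ Y_n(z)\ge s_{n-1}\qquad(n\ge2).\tag{B3}$$
Thus $Y_n(s_n+)\ge s_{n-1}$ for $n\ge2$, and also $Y_1(s_1+)=s_1>0$. Since $\beta<b$, Lemma 1 gives $Y_{n,\beta}(z)\ge Y_n(s_n+)$ for all $z\ge s_n$, including $z=s_n$.

Consequently, an agent who ever has at least $s_n$ left at a level $n\ge1$ fails to finish. An agent who finishes therefore always selects the cell labeled $(0,0)$. By (A5), $x_t=\xi_t$, and the minimum of (1) in period $t+1$ equals $q_t\theta^\alpha$. This minimum is at most $R$, so $t^*=T$. ∎

## Appendix C. Proof of Theorem 3

Fix $\lambda$ with $(2b/(1+b))^\kappa<\lambda<1$, and put $c=((1-b)(1-\lambda^\alpha))^{1/\alpha}$. Choose $\delta_0$ so that every $0<\eta\le\delta_0^{1/\alpha}$ satisfies
$$\eta\le\frac14,\qquad\Big(\frac{2b}{1+b}\Big)^\kappa\frac{1+2\eta}{1-2\eta}\le\lambda,\qquad 2\eta^\kappa\le c\lambda.\tag{C1}$$
We maintain two properties at each level $n\ge1$.

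- **(I1)** A piece that begins at a breakpoint $d>0$ has length at least $e_n(d)$.
- **(I2)** At each jump $d$, $e_n(d+)\le\lambda e_n(d)$.

Both hold at level $1$. Assume them at level $n$ and fix $\gamma\le b$. Put $e=e_n$, $Y=Y_{n+1,\gamma}$ and $\eta=(\gamma\delta/b)^{1/\alpha}\le\delta_0^{1/\alpha}$. With $f=z-y$, the objective at level $n+1$ is proportional to $(f/\eta)^\alpha+(b/a_n)C_n(y)$.

Let $y$ be a minimizer at $z$. The level-$n$ self at $z$ could leave $Y_n(y)$, so
$$C_n(z)\le W_n(z)\le a_n(e(y)+f)^\alpha/b+C_n(y).$$
Comparing $y$ with the choice of doing nothing gives $f\le\eta(e(y)+f)$, and hence
$$f\le2\eta\,e(y).\tag{C2}$$
If $y$ is interior to a piece of index $j$, the first-order condition and (A4) give
$$f=\eta^{1+\kappa}m_j^\kappa\,e(y).\tag{C3}$$

**Step 1: every open cell is selected.** Let $(d,d']$ be a piece or the tail, and let $d+2\eta e(d)<z\le d'$, where $e(0)=0$. We claim that $Y(z)>d$.

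Otherwise $Y(z)$ lies in a piece with right end $d''\le d$. Since $e$ increases on pieces, (C2) gives $z\le d''+2\eta e(d'')$. For $d''=d$, this contradicts the choice of $z$. For $d''<d$, (I1) gives $z\le d$, again a contradiction.

**Step 2: every breakpoint produces a discontinuity.** Let $d$ be a breakpoint, $E=e(d)$ and $\tilde d=\max\{z:Y(z)\le d\}$. Put
$$y^-=Y(\tilde d),\qquad y^+=Y(\tilde d+),\qquad f^\pm=\tilde d-y^\pm.$$
By Step 1, $d\le\tilde d\le d+2\eta E$, and $y^-\ge Y(d)$ lies in the piece ending at $d$. By (P3) and (I1), $y^+\in(d,\tilde d]$ is interior to the next piece or lies in the tail. So $Y$ is discontinuous at $\tilde d$.

By (C2), and because $e$ has slope at most $1$ on pieces,
$$f^-\le2\eta E,\qquad e(y^-)\ge(1-2\eta)E,\qquad e(y^+)\le(1+2\eta)E.\tag{C4}$$
If a piece begins at $d$, its cell is selected on an interval that begins at $\tilde d$ and has length at least $(1-2\eta)E\ge f^-$. This is (I1) for that interval.

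**Step 3: kinks.** Suppose that $d$ is a kink. Then $y^-$ is interior to a piece of index $j\ge2$, so $m_j\ge(1+b)/2$. The point $y^+$ is interior to a piece of index $1$, and $m_1=b$. Now (C1), (C3) and (C4) give $f^+\le\lambda f^-$, which is (I2) at $\tilde d$.

**Step 4: jumps.** Suppose that $d$ is a jump. At $\tilde d$, the choice $y^+$ is at least as good as $d$. By (A2) and (I2),
$$\Big(\frac{\tilde d-d}{\eta}\Big)^\alpha\ge\frac b{a_n}\big(C_n(d+)-C_n(d)\big)=(1-b)\big(E^\alpha-e(d+)^\alpha\big)\ge(cE)^\alpha .$$
On the other hand, if $z\in[d,\tilde d]$ and $Y(z)<d$, then (C3) gives $z-d<\eta^{1+\kappa}E$. Hence the cell $\{d\}$ is selected on an interval with endpoints
$$u\le d+\eta^{1+\kappa}E\qquad\text{and}\qquad\tilde d\ge d+c\eta E.$$

By (P2), $Y(u)=Y(u+)=d$. So $Y$ is continuous at $u$, and the effort there is at most $\eta^{1+\kappa}E$. By (C1), the interval has length at least $\eta^{1+\kappa}E$, which gives (I1). Finally, $f^-\ge c\eta E$, while $f^+\le2\eta^{1+\kappa}E$ by (C3) and (C4), with $f^+=0$ in the tail. This gives (I2).

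**Counting.** Every cell is selected on an interval of positive length, and the discontinuities of $Y$ are exactly the points $\tilde d$. Taking $\gamma=b$ proves (I1) and (I2) at level $n+1$, together with
$$N_{n+1}=N_n+J_n,\qquad J_{n+1}=N_n.$$
Since $N_1=J_1=1$, we get $N_n=F_{n+1}$ and $J_n=F_n$.

Taking $\gamma=\beta$ and $n=T-1$ shows that the first step uses $F_{T+1}$ entries. Their affine formulas are distinct, because the slope $P_{T-k}(\beta)$ determines $k$, and the intercept then determines $g$. The case $T=1$ is immediate. ∎

## Appendix D. Proof of Theorem 4

For fixed $b$, the numbers $q_t$ are defined for every $\beta>0$. Put $\omega=\bar\beta/\bar b$, $m(r)=1-(1-b)r$, and
$$\Phi(r)=m(r)\,\big(1-(1-\omega)r\big)^{\alpha-1}\big(1+\omega\bar\delta\,r\,m(r)^\kappa\big).$$

**Lemma 4.** *We have $q_{t-1}/q_t=\Phi(r_{T-t})$. The function $r^{-1}\log\Phi(r)$ is strictly decreasing on $(0,1]$, with limit $\omega(\alpha-1+\bar\delta)-(\alpha-b)$ at $0$. Moreover, $\max_tq_t=\max\{q_0,q_{T-1}\}$.*

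*Proof.* With $n=T-t$,
$$\frac{q_{t-1}}{q_t}=\Big(\frac{A_n(\beta)}{S_n}\Big)^{\alpha-1}\frac1{P_{n+1}(\beta)}.$$
Substituting $A_n(\beta)=A_n(b)(1-(1-\omega)r_n)$ and (A1) gives $\Phi(r_n)$.

The logarithms of the first two factors of $\Phi$ are concave and vanish at $0$, so their quotients by $r$ are nonincreasing. For the third factor, $r^{-1}\log(1+ur)$ is strictly decreasing in $r$ and increasing in $u>0$, and $u=\omega\bar\delta m(r)^\kappa$ is nonincreasing. The limit at $0$ is $\Phi'(0)$.

Since $r_{T-t}$ increases with $t$, once $q_t\ge q_{t-1}$ the sequence keeps increasing. Its maximum is therefore at an endpoint. ∎

The ratio $q_0/q_{T-1}=\prod_{n=1}^{T-1}\Phi(r_n)$ is continuous and strictly increasing in $\beta$. It runs from $0$ to $\infty$, because $\Phi(r_1)=\beta(1+\bar\beta\bar\delta)$. So $\beta_0(T)$ exists and is unique, and $\beta_0(2)=\beta_+$.

At $\beta_0(T)$, some factor is at least $1$, so $\Phi(r_T)>1$ by Lemma 4. Hence $\beta_0(T+1)<\beta_0(T)$. For $\beta\le\beta_-$, the limit in Lemma 4 is nonpositive, so every factor is less than $1$. Hence $\beta_0(T)>\beta_-$.

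*Proof of (a).* Take the largest goal that the agent starts, $\theta=Z_{T,\beta}$. If the agent finished, (A6) and the proof of Theorem 2(c) would give
$$R=q_0\theta^\alpha<q_{T-1}\theta^\alpha\le R,$$
a contradiction.

*Proof of (b).* If $\beta<\beta_0(T)\le\beta_+\le b$, apply (a). If $\beta\ge\beta_0(T)$, then $q_0=\max_tq_t$, so $t^*\in\{0,T\}$. The condition $b\ge\beta_+$ is the hypothesis of Theorem 2(b), which gives $x_T\in\{0,\theta\}$.

*Proof of (c).* If $\beta<\min\{b,\beta_+\}$, apply (a) with $T=2$. If $\beta=b$, every started task is completed. If $\beta\ge\beta_+$, then $b\ge\beta_+$, and (b) excludes every $T\ge2$. A task with $T=1$ cannot be abandoned midway. ∎

## Appendix E. Proof of Theorem 5

Let $\delta=1$. By (A1), $1/r_{n+1}=1/r_n+1+\kappa(1-b)+O(1/n)$. Hence
$$\frac1{r_n}=\frac{\alpha-b}{\alpha-1}\,n+O(\log n),\qquad \frac1{P_{n+1}(\beta)}=1+\frac\rho n+O\Big(\frac{\log n}{n^2}\Big),$$
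with $\rho$ as in Theorem 6(c). For fixed $n_0\ge1$, it follows that
$$q_0=\Theta(T^{1-\alpha}),\qquad q_{T-1}=\Theta(T^{-\alpha\rho}),\qquad \theta-\xi_{T-n_0}=\Theta(\theta T^{-\rho}).\tag{E1}$$
The main step is to show that intermediate milestones disappear far from the deadline.

**Lemma 5.** *If $\delta=1$ and $b\ge1/2$, there is $n_0=n_0(\alpha,b)$ such that every level $n\ge n_0$ is simple.*

*Proof.* Changing $R$ only rescales $z$ and the loss, so simplicity does not depend on $R$. For $b=1$, all levels are simple. Let $b<1$, and define
$$G=\max_{x\ge0}\Big\{\frac{1-x^\alpha}b+\alpha(x-1)\Big\}=\frac1b-\alpha+(\alpha-1)\bar b,\qquad H=\frac G{1-b}.$$
Then $0\le H<1/b\le2$.

By Lemma 3(iii), it suffices to find one simple level $n\ge2$. Suppose that there is none. We show that $\ell_n:=C_n(s_n)$ is unbounded, contradicting $\ell_n\le R$.

*Two paths of equal value.* Fix $n\ge2$, and follow the predicted path from $\tilde z_n=s_n$. It satisfies $\tilde z_i\le s_i$ and has efforts $\tilde f_i=r_i\tilde z_i$. Put $\mu_i=\alpha\tilde f_i^{\alpha-1}$. By (A3) and (A4), using left derivatives,
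$$\mu_{i+1}=bC_i'(\tilde z_i)=m_i\mu_i\le\mu_i.$$

Next, follow the predicted path from a point $z\in(s_n,Z_n]$. By (B3), it stays strictly above the points $s_i$ until it lands exactly on some $s_k$ with $1\le k<n$. It must land, because its state at level $1$ is at most $Z_1=s_1$.

Let $z\downarrow s_n$ along a sequence on which $k$ is constant and the paths converge. The limit path has $z_n=s_n$, $z_k=s_k$ and $\Delta_i:=z_i-\tilde z_i\ge0$ for $k\le i\le n$. Put $f_i=z_i-z_{i-1}$, $B=C_k(\tilde z_k)$ and $D=\ell_k-B\ge0$. Since $W_n$ is continuous, both paths have objective value $W_n(s_n)$. Thus
$$\frac{f_n^\alpha-\tilde f_n^\alpha}b+\sum_{i=k+1}^{n-1}\big(f_i^\alpha-\tilde f_i^\alpha\big)+D=0.\tag{E2}$$

*A bound on $D$.* Bound the first term of (E2) using the definition of $G$, and the terms of the sum by convexity. Summation by parts, with $\Delta_n=0$, gives
$$\begin{aligned}-D&\ge\sum_{i=k+1}^n\mu_i(\Delta_i-\Delta_{i-1})-G\tilde f_n^\alpha\\&=\sum_{i=k+1}^{n-1}(\mu_i-\mu_{i+1})\Delta_i-\mu_{k+1}\Delta_k-G\tilde f_n^\alpha .\end{aligned}$$
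The last sum is nonnegative. Convexity of $C_k$ on its first piece gives $\mu_{k+1}\Delta_k=bC_k'(\tilde z_k)\Delta_k\le bD$. Therefore $D\le H\tilde f_n^\alpha$.

Let $\Sigma=\sum_{i=k+1}^n\tilde f_i^\alpha$. If $k\le n-2$, then $\Sigma\ge2\tilde f_n^\alpha$. If $k=n-1$, then $s_k$ and $\tilde z_k$ are minimizers in the same piece, so $D=0$ by (P2). In both cases $D\le H\Sigma/2$, and
$$\ell_n=\ell_k-D+\Sigma\ge\ell_k+(1-H/2)\Sigma.$$

*Divergence.* Since $\tilde f_n^\alpha\le\tilde f_k^\alpha\le B$, we have $\ell_k=B+D\le3B$. For $i>k$,
$$\tilde f_i^\alpha=br_iW_i(\tilde z_i)\ge br_iB\ge br_i\ell_k/3.$$
With $\varepsilon=b(1-H/2)/3>0$, this gives $\ell_n\ge\ell_k\big(1+\varepsilon\sum_{i=k+1}^nr_i\big)$. By strong induction, $\ell_n\ge\ell_1\big(1+\varepsilon\sum_{i=2}^nr_i\big)$. The right side diverges, because $r_i=\Theta(1/i)$. ∎

For $T>n_0$, the agent completes the task whenever
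$$\max\{q_0,q_{T-1}\}\,\theta^\alpha\le R\qquad\text{and}\qquad\theta-\xi_{T-n_0}\le(\beta R)^{1/\alpha}.\tag{E3}$$
Indeed, Lemmas 4 and 5 and (B2) give $x_{T-n_0}=\xi_{T-n_0}$. The last self then faces at most $(\beta R)^{1/\alpha}$ units of work, and finishes.

*Proof of Theorem 5.* Here $\beta_-=b(1-b/\alpha)^{\alpha-1}<b$. If $\beta\le\beta_-$, Theorem 4(a) applies at every $T\ge2$.

If $\beta>\beta_-$, then $\rho>1-1/\alpha$. For $T>n_0$, Lemma 3(i) shows that every started goal satisfies $q_0\theta^\alpha\le R$. By (E1), $q_{T-1}/q_0\to0$ and
$$\theta-\xi_{T-n_0}=O\big(R^{1/\alpha}T^{1-1/\alpha-\rho}\big),$$
uniformly over started tasks. So for all large $T$, every started task satisfies (E3). ∎

## Appendix F. Proof of Theorem 6

*Proof of (a).* If $b\ge\beta_+$, Theorem 2(b) shows that completion is equivalent to $t^*=T$. If $\beta<b$, Theorem 2(c) shows that completion implies $t^*=T$. By Lemma 4, $t^*=T$ means $\max\{q_0,q_{T-1}\}\theta^\alpha\le R$.

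*Proof of (b).* Here $\theta^*=Z_T$. Put
$$c_i^*=bR(1-b)^{i-1},\qquad K_i^*=\sum_{j\le i}c_j^*=R\big(1-(1-b)^i\big),\qquad L_n=\sum_{i=1}^n(\delta^ic_i^*)^{1/\alpha}.$$
On a completed path from level $n$, let $c_i$ be $a_i$ times the effort cost at level $i$, and let $K_i=\sum_{j\le i}c_j$. Each self works, so $c_i/b+K_{i-1}\le R$. Hence $K_i\le bR+(1-b)K_{i-1}$, and by induction $K_i\le K_i^*$.

Let $\nu_i$ be the derivative of $c\mapsto(\delta^ic)^{1/\alpha}$ at $c_i^*$. It is proportional to $(\delta(1-b)^{1-\alpha})^{i/\alpha}$, so it is nonincreasing in $i$. By concavity and summation by parts, the total work on the path is at most
$$L_n+\sum_{i=1}^n\nu_i(c_i-c_i^*)=L_n+\sum_{i=1}^{n-1}(\nu_i-\nu_{i+1})(K_i-K_i^*)+\nu_n(K_n-K_n^*)\le L_n.$$
Thus $Z_n\le L_n$. By strict concavity, total work $L_n$ forces $c_i=c_i^*$ for all $i$.

Suppose inductively that $Z_{n-1}=L_{n-1}$, which holds for $n=1$. The equality case gives $C_{n-1}(L_{n-1})=K_{n-1}^*$. At $z=L_n$, leaving $L_{n-1}$ has objective value $c_n^*/b+K_{n-1}^*=R$. The agent therefore works, and $Z_n=L_n$.

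*Proof of (c).* By (E1), a sufficiently small constant multiple of $R^{1/\alpha}T^{\min\{\rho,1-1/\alpha\}}$ satisfies (E3). This is the lower bound.

For $\beta<b$, the upper bound follows from (a) and (E1). For $\beta=b$, we have $\rho>1-1/\alpha$. The upper bound then follows from (E1), because starting at a horizon $T>n_0$ requires $q_0\theta^\alpha\le R$. ∎
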